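# THE SPECTRUM OF GLOBAL FACTORIZED ADAPTATION: NUMERICAL RANK AND A PHASE TRANSITION AT THE LORA BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global Factorized Adaptation (GFA) cuts all module updates of a model out of one low-rank matrix. Under an arithmetic layout condition these updates are known to be generically full rank. We ask how large their singular values are and what they encode. For Gaussian factors, we prove that the expected fraction of singular values below $\varepsilon$ times their root mean square is $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$. The constant is absolute, covering every module size, every layout that meets the condition, and every global rank including one. We then determine the limiting spectrum produced by early training when many square modules have independent random low-rank gradients. Each update consists of the module's own gradient plus full-rank cross-talk from the other modules. When the modules have equal gradient energy, the leading gradient direction separates from the cross-talk exactly when the budget exceeds that of LoRA with rank equal to the gradient's stable rank. Below this budget, truncating the update to any fixed rank discards all of its first-order progress. In aligned layouts, which violate the condition, the operator norm of the update diverges.

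## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2022) gives each adapted weight matrix its own low-rank update. Global Factorized Adaptation (Anonymous, 2026), a configuration of SuperLoRA (Chen et al., 2024), trains one product $BA$ for the whole model and reshapes consecutive segments of it into the module updates. Its central structural guarantee is that this reshaping restores rank. If the global width and the module widths satisfy a gcd condition, almost every choice of factors makes all updates full rank, even at global rank one.

This guarantee leaves two gaps. First, it rests on a determinant being a nonzero polynomial, which is compatible with most singular values being negligible. The distinction matters in fine-tuning, where algebraic rank can greatly overstate the rank that an adapter uses (Lion et al., 2025). Second, trained factors are built from gradients. When a module's gradient has rank one and its update has rank in the thousands, the remaining directions must come from somewhere else. We therefore ask:

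*Is the full rank of a GFA update present at finite precision, and how much of it reflects the gradient of the module that receives it?*

We find that nearly all of the rank survives at a precision independent of the dimension. In early training, however, the bulk of the spectrum comes from other modules. A module's own gradient appears as a few outliers, and only above a sharp budget threshold. For rank-one gradients of equal strength, that threshold is the budget of rank-one LoRA. Our main contributions are:

- We strengthen generic full rank to a dimension-free bound on numerical rank, under the same layout condition and at every global rank (Theorem 4.1).
- We determine the limiting bulk, outliers, and singular-vector overlaps after one gradient step (Theorem 4.2), and show that they persist through the first phase of gradient flow (Proposition 4.3).
- We show that aligned layouts concentrate the update in few directions and make its operator norm diverge (Proposition 4.4).

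## 2 RELATED WORK

**Rank after reshaping.** The closest result is Theorem 4.1 of Anonymous (2026), which proves generic full rank through a Vandermonde witness. We use the same Fourier structure. That paper also exhibits one update with equal nonzero singular values, but it does not study the spectrum at random or trained factors. Tsakiris (2022) shows that, apart from the obvious symmetries, permuting the entries of a generic low-rank matrix increases its rank. That result is also algebraic.

**Early training.** Hao et al. (2024) interpret LoRA as a random projection of the gradient, and we take the same view of GFA. Ba et al. (2022) show that one gradient step adds a spike to the weights of a two-layer network. There the bulk comes from the initial weights, whereas here it lies in the update and is created by parameter sharing.

**Patterned random matrices.** With a constant left factor, a rank-one GFA update is a subsampled Hankel matrix. Bryc et al. (2006) obtain limiting spectra for Hankel and Toeplitz matrices, and Sen & Virág (2011) prove that the symmetric Toeplitz limit has a bounded density. These results do not cover arbitrary row strides or rows assembled from two global rows. Our deduction of few small singular values from a determinant bound follows an idea of Lück (1994).

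**Spiked models and intrinsic freeness.** Outlier transitions go back to Baik et al. (2005), and our final step follows Benaych-Georges & Nadakuditi (2012). Bandeira et al. (2023; 2024) extend free-probability predictions, including this transition, to dependent Gaussian matrices. The form of our outlier formulas is thus classical. What we add is the reduction of a GFA update to such a model and the resulting threshold. This theory does not give Theorem 4.1, because its small parameter does not vanish with the width when the global rank and the number of modules are fixed.

## 3 PROBLEM SETUP

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Parameterization.** GFA trains $B\in\mathbb R^{m\times r_g}$ and $A\in\mathbb R^{r_g\times k}$. A module $i$ of shape $p\times q$ at offset $c$ receives $\Delta W=\mathcal R_i(BA)$, where, with indices starting at zero,

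$$[\mathcal R_i(M)]_{uv}=M_{\iota(u,v),\,\pi(u,v)},\qquad \iota(u,v)=\Big\lfloor\frac{c+uq+v}{k}\Big\rfloor,\qquad \pi(u,v)=(c+uq+v)\bmod k. \tag{1}$$

Let $h=k/\gcd(k,q)$. The *layout condition* of Anonymous (2026) is $h\ge\min(p,q)$.

**The first gradient step.** Training starts at $A_0=0$ and a random $B_0$. Let $G_j$ be the negative gradient of the loss in module $j$. Let $Z\in\mathbb R^{m\times k}$ satisfy $\mathcal R_j(Z)=G_j$ for all $j$ and vanish on the padding. The first step leaves $B$ unchanged and makes $A$ proportional to $B_0^\top Z$. Up to a positive scalar, module $i$ therefore receives

$$Y=\mathcal R_i(B_0B_0^\top Z). \tag{2}$$

**Assumption 1 (Many modules with low-rank gradients).** There are $N$ modules of shape $n\times n$ in the near-square layout $k=\lfloor n\sqrt N\rfloor$, $m=\lceil Nn^2/k\rceil$. As $n\to\infty$,

$$n^{\delta}\le N\le n^{1-\delta},\qquad r_g/\sqrt N\to\beta\in(0,\infty),$$

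for a fixed $\delta>0$. The gradients are $G_j=\sum_{a=1}^d\theta_{ja}w_{ja}y_{ja}^\top$, with $d$ fixed. The strengths $\theta_{ja}\ge0$ are deterministic and bounded, and are normalized by $N^{-1}\sum_{j,a}\theta_{ja}^2=1$. The vectors $w_{ja},y_{ja}\sim\mathcal N(0,I/n)$ and the $\mathcal N(0,1/r_g)$ entries of $B_0$ are all independent. For the module $i$ under study we drop the index and fix $\theta_1\ge\dots\ge\theta_d>0$.

Rank-one LoRA has $2nN$ parameters, and $r_g(m+k)/(2nN)\to\beta$. Thus **$\beta$ is the rank of the budget-matched LoRA**. The layout condition holds, for example, when $n$ is prime and $N$ is not a square.

## 4 THEORETICAL ANALYSIS

We treat random factors first and trained factors second. Complete proofs are in Appendices A–D.

**Numerical rank.** For standard Gaussian factors, $\mathbb E\|\Delta W\|_F^2=r_gpq$. The root mean square singular value is therefore $\sqrt{r_g\max(p,q)}$.

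**Theorem 4.1 (Dimension-free numerical rank).** *There is an absolute constant $C$ with the following property. Suppose $h\ge n=\min(p,q)$, and let $B$ and $A$ have independent standard Gaussian entries. For every offset, every $r_g\ge1$, and every $0<\varepsilon\le1/16$,*

$$\frac1n\,\mathbb E\,\#\Big\{j\le n:\ \sigma_j(\Delta W)\le\varepsilon\sqrt{r_g\max(p,q)}\Big\}\le C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

Letting $\varepsilon\to0$ recovers generic full rank. The theorem also gives a single relative precision at which, on average, 99% of the rank survives in all admissible layouts.

The proof bounds a negative moment of a regularized determinant. When $B$ is constant, the layout condition says that certain Fourier vectors form a tight frame, and the Brascamp–Lieb inequality reduces the moment to a one-dimensional integral. For random $B$, module rows that cross a global row boundary break this structure. We restore it one row at a time, at a logarithmic cost per row.

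**The spectrum produced by training.** The next result identifies the origin of the singular values of (2).

**Theorem 4.2 (Phase transition at the LoRA budget).** *Under Assumption 1 and the layout condition, the following limits hold in probability.*

*(a) There is a matrix $X$, depending only on $B_0$ and the gradients of the other modules, such that $\|Y-G_i-X\|\to0$. The empirical singular-value distributions of $X$ and $Y$ converge to the quarter-circle law on $[0,2/\sqrt\beta]$.*

*(b) If $\beta\theta_a^2>1$, then $\sigma_a(Y)\to\theta_a+1/(\beta\theta_a)$. Every other singular value of fixed index tends to $2/\sqrt\beta$.*

*(c) Fix $K\ge d$, and let $P$ project onto the top $K$ left singular vectors of $Y$. Then*

$$|Pw_a|^2\to\Big(1-\frac1{\beta\theta_a^2}\Big)_+,\qquad \langle PY,G_i\rangle\to\sum_a\Big(\theta_a^2-\frac1{\beta^2\theta_a^2}\Big)_+,\qquad \langle Y,G_i\rangle\to\sum_a\theta_a^2.$$

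*The first limit also holds for $y_a$ and the right singular vectors.*

Suppose all modules have equal energy, so that $\sum_a\theta_a^2=1$. An outlier then exists exactly when $\beta>1/\theta_1^2$, which is the limiting stable rank of the gradient. The number of outliers is always smaller than $\beta$. Thus GFA displays fewer gradient directions as outliers than the rank of the matched LoRA, and it displays none below the rank-one LoRA budget.

The update is still useful below the threshold. Its first-order progress $\langle Y,G_i\rangle$ has the same limit on both sides, but below the threshold that progress is spread over the bulk. Converting the update to a LoRA adapter by truncated SVD then loses all of it (Table 1).

Table 1: **Limits for gradients with $d$ equal singular values in every module.**

| Matched LoRA rank over gradient rank, $\beta/d$ | $\le1$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
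| $\sigma_1(Y)$ over the bulk edge | 1 | 1.061 | 1.250 | 1.591 | 2.125 |
| Squared overlap with a gradient direction | 0 | 0.500 | 0.750 | 0.875 | 0.938 |
| Fraction of progress kept by truncation | 0 | 0.750 | 0.938 | 0.984 | 0.996 |

The cross-talk $X$ has strongly dependent entries. The main step of the proof shows that it is nevertheless isotropic on both sides, because the layout condition makes the rows of a module read the shared factor at distinct offsets.

**Beyond one step.** Consider gradient flow in both factors on $\frac12\|BA-Z\|_F^2$, which fits the targets $G_j$ and assigns target zero to the padding. The relaxation time of $A$ is $1/\mu$, where $\mu=m/r_g\sim n/\beta$. The following range therefore covers order $n$ relaxation times.

**Proposition 4.3 (Persistence).** *Under the hypotheses of Theorem 4.2, in probability,*

$$\sup_{1/n\le t\le1}\Big\|\frac{\mu}{1-e^{-\mu t}}\,\mathcal R_i(B_tA_t)-Y\Big\|\to0.$$

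**The role of the layout.** If $N$ is a perfect square, the near-square layout is aligned with the modules. Then $h=\sqrt N$ and the layout condition fails.

**Proposition 4.4 (Aligned layouts).** *Under Assumption 1 with $N$ a perfect square, every row of $Y$ lies in the span of the $Nd$ vectors $y_{ja}$. With probability tending to one, $\|Y\|^2\ge(1-o(1))\,n/(\beta Nd)\to\infty$.*

The layout condition thus has an effect beyond rank: it spreads the interference between modules over all directions and keeps its operator norm bounded.

## 5 CONCLUSION

The generic full rank of GFA is numerically robust, uniformly in the dimension. In early training with low-rank gradients, the bulk of that rank is cross-talk, and the module's own gradient emerges at a threshold set by the LoRA budget.

We do not claim that the rate in Theorem 4.1 is sharp, and it gives no useful bound on the smallest singular value. Theorem 4.2 is asymptotic and assumes square modules, independent Gaussian gradient directions, and Gaussian initialization. AdamW and the later phase of training, in which $B$ moves substantially, remain open.

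## REPRODUCIBILITY STATEMENT

All results are theoretical. Table 1 evaluates the formulas of Theorem 4.2 and reports no experiments.

## A NUMERICAL RANK AT RANDOM FACTORS

This appendix proves Theorem 4.1. Throughout the appendices, $r=r_g$ and $\omega=e^{2\pi\sqrt{-1}/k}$. Here $C$ denotes absolute constants and $z\sim\mathcal N(0,1)$.

We use the Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989). If unit vectors $x_j\in\mathbb R^n$ and weights $\lambda_j>0$ satisfy $\sum_j\lambda_jx_jx_j^\top=I$, then for measurable $f\ge0$ and $y\sim\mathcal N(0,I_n)$,

$$\mathbb E\prod_jf(\langle x_j,y\rangle)^{\lambda_j}\le(\mathbb Ef(z))^n. \tag{3}$$

**Lemma A.1 (One Gaussian coefficient).** *For vectors $\alpha,\gamma$ and a real $b\ne0$, put $D=|\alpha+\gamma|$. Then*

$$\mathbb E\big(1+|\alpha+z\gamma/b|^2\big)^{-1/2}\le C\sqrt{1+b^2}\;\frac{\log(e+D^2)}{\sqrt{1+D^2}}.$$

*Proof.* The case $D\le1$ is trivial. Otherwise let $V$ be the component of $\alpha+z\gamma/b$ along $\alpha+\gamma$. It is Gaussian, and Cauchy–Schwarz gives $D^2\le(1+b^2)\,\mathbb EV^2$.

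The density of a nondegenerate Gaussian $V$ is at most $C/\sqrt{\operatorname{Var}V}$ everywhere, and at most $C/|\mathbb EV|$ within distance $|\mathbb EV|/2$ of zero. Hence $\Pr(|V|\le x)\le Cx/\sqrt{\mathbb EV^2}$, which also holds for constant $V$. The expectation is therefore at most

$$\int_0^1\Pr(|V|\le1/\lambda)\,d\lambda\le C\sqrt{1+b^2}\int_0^1\min\Big(1,\frac1{D\lambda}\Big)d\lambda=C\sqrt{1+b^2}\,\frac{1+\log D}{D}.\qquad\square$$

Consider an $n\times n$ block of $\Delta W$ with consecutive rows and columns. After changing $c$, it is given by (1) for $0\le u,v<n$, where $n\le q$ and $n\le h\le k$.

For $y\in\mathbb R^n$ and $b\in\mathbb R^m$, let $T_y(b)\in\mathbb R^{n\times k}$ have entry $b_{\iota(u,v)}y_v$ at position $(u,\pi(u,v))$ and zeros elsewhere. Fix $s\ge16$, put $t=s/n$, and define

$$J(b)=\mathbb E_y\Big[\mathbf 1_{|y|^2\le2n}\det\big(I+tT_y(b)T_y(b)^\top\big)^{-1/2}\Big],\qquad y\sim\mathcal N(0,I_n).$$

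**Lemma A.2 (Constant left factor).** $J(\mathbf 1)\le(C\log s/\sqrt s)^n$.

*Proof.* For $\xi\in\mathbb Z_k$, let $\hat y_\xi=\sum_vy_v\omega^{\xi v}$ and $f_\xi=k^{-1/2}(\omega^{\xi uq})_{u<n}$. Since $n\le h$, the residues $uq \bmod k$ are distinct, so $\sum_\xi f_\xi f_\xi^*=I$. Parseval's identity gives

$$I+tT_y(\mathbf 1)T_y(\mathbf 1)^\top=\sum_\xi(1+t|\hat y_\xi|^2)f_\xi f_\xi^*.$$

The eigenvalue with unit eigenvector $x$ is an average of the numbers $1+t|\hat y_\xi|^2$ with weights $|\langle x,f_\xi\rangle|^2$. Apply Jensen's inequality to each eigenvalue and sum, using $|f_\xi|^2=n/k$:

$$\log\det\big(I+tT_y(\mathbf 1)T_y(\mathbf 1)^\top\big)\ge\frac nk\sum_\xi\log(1+t|\hat y_\xi|^2). \tag{4}$$

Multiply $(\omega^{\xi v})_{v<n}$ by a phase that makes its real and imaginary parts equally long. Such a phase exists by continuity, since a quarter turn exchanges the two lengths. Normalize these parts to unit vectors $x_{\xi1},x_{\xi2}$. Because $n\le k$, we have $\sum_{\xi,j}\frac n{2k}x_{\xi j}x_{\xi j}^\top=I$. Moreover,

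$$1+t|\hat y_\xi|^2=\frac12\sum_{j=1}^2\big(1+s\langle x_{\xi j},y\rangle^2\big)\ge\prod_{j=1}^2\big(1+s\langle x_{\xi j},y\rangle^2\big)^{1/2}.$$

Combine this with (4) and apply (3) to $f(x)=(1+sx^2)^{-1/2}$. This gives $J(\mathbf 1)\le(\mathbb Ef(z))^n$. Lemma A.1 with $\alpha=0$ and $b=1$ finishes the proof. $\square$

**Lemma A.3 (Random left factor).** *For $b\sim\mathcal N(0,I_m)$,*

$$\mathbb E\log J(b)\le n\big(-\tfrac12\log s+2\log\log s+C\big).$$

*Proof.* Write $\iota_u=\iota(u,0)$, and call row $u$ *split* if it also meets global row $\iota_u+1$. Since $n\le k$, no row meets three global rows. Distinct rows occupy disjoint intervals, so distinct split rows have distinct $\iota_u$.

Fix $y$ with $|y|^2\le2n$. Divide each row $u$ of $T_y(b)$ by $b_{\iota_u}$ to obtain a matrix $T'$. An unsplit row of $T'$ equals the corresponding row of $T_y(\mathbf 1)$. A split row has the form $L_u+\rho_uR_u$, where $\rho_u=b_{\iota_u+1}/b_{\iota_u}$ and $L_u+R_u$ is the corresponding row of $T_y(\mathbf 1)$. Put $Q(\rho)=\det(I+tT'T'^\top)$. Expansion in principal minors gives

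$$\det\big(I+tT_y(b)T_y(b)^\top\big)\ge Q(\rho)\prod_{u<n}\min(1,b_{\iota_u}^2). \tag{5}$$

For a split row $u$, let $\Gamma=I_k+t\sum_{u'\ne u}T_{u'}'^\top T'_{u'}\succeq I_k$. The matrix determinant lemma gives

$$Q(\rho)=\det\Gamma\cdot\big(1+t\,|(L_u+\rho_uR_u)\Gamma^{-1/2}|^2\big),$$

and $t\,|(L_u+R_u)\Gamma^{-1/2}|^2\le t|y|^2\le2s$.

Let $W=\prod_{u\text{ split}}(1+b_{\iota_u}^2)^{-1/2}$, and let $u$ be the last split row. The variable $b_{\iota_u+1}$ occurs in $WQ(\rho)^{-1/2}$ only through $\rho_u$. By Lemma A.1, integrating it out gives at most $C\log s$ times the same expression with $\rho_u=1$ and with the factor of $W$ belonging to $u$ removed. We can then repeat the argument for the preceding split row. This yields

$$\mathbb E_b\big[WQ(\rho)^{-1/2}\big]\le(C\log s)^nQ(\mathbf 1)^{-1/2}.$$

Set $W'=W\prod_{u<n}\min(1,|b_{\iota_u}|)$. Using (5) and integrating over $y$, we obtain $\mathbb E[W'J(b)]\le(C\log s)^nJ(\mathbf 1)$. Since $\mathbb E\log(1/W')\le Cn$, Jensen's inequality and Lemma A.2 prove the claim. $\square$

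**Proof of Theorem 4.1.** Let $\Delta$ be an $n\times n$ block as above. Let $b_l$ be the columns of $B$ and $a_l^\top$ the rows of $A$, so that $\Delta y=\sum_lT_y(b_l)a_l$. We have

$$\det\big(I+\tfrac tr\Delta^\top\Delta\big)^{-1/2}=\mathbb E_ye^{-t|\Delta y|^2/2r}\le2\,\mathbb E_y\big[\mathbf 1_{|y|^2\le2n}\,e^{-t|\Delta y|^2/2r}\big],$$

because the integrand decreases along rays and $\Pr(|y|^2\le2n)\ge1/2$. Integrating over $A$ and using concavity of $\log\det$ gives

$$\mathbb E_Ae^{-t|\Delta y|^2/2r}=\det\Big(I+\frac tr\sum_lT_y(b_l)T_y(b_l)^\top\Big)^{-1/2}\le\prod_l\det\big(I+tT_y(b_l)T_y(b_l)^\top\big)^{-1/(2r)}.$$

By Hölder's inequality, $\mathbb E_A\det(I+\frac tr\Delta^\top\Delta)^{-1/2}\le2\prod_lJ(b_l)^{1/r}$. Jensen's inequality and Lemma A.3 now give

$$\mathbb E\log\det\Big(I+\frac s{rn}\Delta^\top\Delta\Big)\ge n(\log s-4\log\log s-C). \tag{6}$$

Let $n_+=\max(p,q)$, and let $S$ be the $n\times n$ Gram matrix of $\Delta W$. The module contains $L=\lfloor n_+/n\rfloor\ge n_+/(2n)$ disjoint square blocks. Their Gram matrices $S_j$ satisfy

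$$\frac{2s}{rn_+}S\succeq\frac1L\sum_j\frac s{rn}S_j.$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $S/(rn_+)$. By concavity, the right side of (6) is also a lower bound for $\mathbb E\sum_j\log(1+2s\lambda_j)$. On the other hand, $\mathbb E\sum_j\lambda_j=n$, and for all $\lambda\ge0$,

$$\log(1+2s\lambda)\le\log s+2\lambda-\mathbf 1_{\lambda\le1/s}\log(s/3).$$

The expected fraction of $\lambda_j\le1/s$ is thus at most $(4\log\log s+C)/\log(s/3)$. Take $s=\varepsilon^{-2}$. $\square$

## B ISOTROPY OF THE CROSS-TALK

This appendix splits the update (2) into two parts and estimates each. We work under Assumption 1 with $h\ge n$, and constants may depend on the fixed parameters.

**Notation and tools.** Write $V\prec\zeta$ if $\|V\|_{L^\ell}\le n^{o(1)}\zeta$ for every fixed $\ell$, uniformly in all other indices. This relation is preserved by products and by maxima over polynomially many variables. We use the following standard facts, for matrices of dimension polynomial in $n$.

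**(H)** A polynomial of bounded degree in Gaussian variables is $\prec$ its $L^2$ norm, by hypercontractivity (Janson, 1997). Hence a sum of squared moduli of such polynomials is $\prec$ its mean.

**(K)** For fixed matrices $M_j$ and independent signs or standard Gaussians $g_j$ (Tropp, 2012),

$$\Big\|\sum g_jM_j\Big\|\prec\Big\|\sum M_jM_j^\top\Big\|^{1/2}+\Big\|\sum M_j^\top M_j\Big\|^{1/2}.$$

**(S1)** Suppose $M_1,\dots,M_r$ are independent given a $\sigma$-field $\mathcal G$, and $\|M_l\|\prec\zeta$. Then $\|\frac1r\sum_l(M_l-\mathbb E[M_l\mid\mathcal G])\|\prec\zeta/\sqrt r$. This follows from symmetrization and (K).

**(S2)** Suppose $M_j\succeq0$ are independent, $\|M_j\|\prec\zeta$, and $\|\sum\mathbb EM_j\|\le\nu$. Then $V=\|\sum(M_j-\mathbb EM_j)\|\prec\sqrt{\nu\zeta}+\zeta$. This is the argument of Rudelson (1999): symmetrization, (K), and $\sum M_j^2\preceq\max_j\|M_j\|\sum M_j$ give $\|V\|_{L^\ell}^2\le n^{o(1)}\zeta(\nu+\|V\|_{L^\ell})$.

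Put $\tau=N/k$. Let $\mathcal I$ be the set of global rows that meet module $i$. We use repeatedly that

$$\tau\sim\sqrt N/n,\qquad k/n\sim\sqrt N,\qquad r\ll|\mathcal I|\sim n/\sqrt N,\qquad n\tau/r\to1/\beta.$$

Each global row meets at most two modules. Split $Z=Z_{\mathcal I}+Z'$ into its rows inside and outside $\mathcal I$, and set

$$X=\mathcal R_i(B_0B_0^\top Z'),\qquad\Sigma=Z'^\top Z'.$$

Neither depends on $G_i$. Let $b_l\sim\mathcal N(0,I_m)$ be the columns of $\sqrt rB_0$, and let $e_\xi=k^{-1/2}(\omega^{\xi j})_{j<k}$.

**Lemma B.1 (Fourier bound).** *For real factors $B,A$ of any inner dimension, let $\hat A_\xi=\sum_jA_{:,j}\,\omega^{\xi j}$. Then*

$$\|\mathcal R_i(BA)\|\le C\log n\,\max_j|B_{j,:}|\,\max_\xi|\hat A_\xi|.$$

*Proof.* Let $H_l=[A_{l,\pi(u,v)}]_{u,v}$. Its rows start at distinct residues, so Parseval's identity gives $\sum_l|H_ly|^2\le\max_\xi|\hat A_\xi|^2|y|^2$. For $v\in\{0,n-1\}$, consider the matrix $\sum_l\operatorname{diag}_u(B_{\iota(u,v),l})H_l$. By Cauchy–Schwarz in each row, its norm is at most $\max_j|B_{j,:}|\max_\xi|\hat A_\xi|$.

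Each row of $\mathcal R_i(BA)$ agrees with the first of these two matrices on a prefix and with the second on the rest. A prefix is a disjoint union of dyadic intervals, at most one of each length. For a fixed length, keeping at most one such interval in each row does not increase the norm, because the result is a direct sum of submatrices. There are $O(\log n)$ lengths. $\square$

**Lemma B.2 (Own gradient).** $\|Y-G_i-X\|\prec r^{-1/2}$.

*Proof.* We have $Y-X=\frac1r\sum_l\mathcal R_i(b_lb_l^\top Z_{\mathcal I})$. Given $Z$, the summands are independent with mean $G_i$. Each Fourier coefficient of $b_l^\top Z_{\mathcal I}$ has mean square $\mathbb E\|Z_{\mathcal I}\|_F^2=O(1)$. By (H) and Lemma B.1, each summand has norm $\prec1$. Apply (S1). $\square$

Write $\Sigma=\sum_j\Sigma_j$, where $\Sigma_j$ collects the contributions of the rows of $Z'$ that start in module $j$. This matrix depends only on $G_j$ and $G_{j+1}$. We may therefore apply (S2) to even and odd $j$ separately.

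**Lemma B.3 (Covariance of the shared factor).** *We have $\|\mathbb E\Sigma-\tau I\|=o(\tau)$, $\|\Sigma\|\prec\tau$, and $\|Z\|^2\prec\tau$. For every deterministic unit vector $x\in\mathbb C^k$, we have $x^*\Sigma_jx\prec1/k$.*

*Proof.* Distinct entries of $Z$ are uncorrelated, and those of module $j$ have variance $\sum_a\theta_{ja}^2/n^2$. Each global column contains $n^2/k+O(1)$ entries of each module. Hence $\mathbb EZ^\top Z$ is diagonal with entries $\tau(1+o(1))$, and deleting the rows in $\mathcal I$ changes them by $O(1/k)=o(\tau)$. Likewise $\mathbb E\Sigma_j$ is diagonal with entries $O(1/k)$, so (H) gives the last claim.

Let $M$ be the global arrangement of a single term $wy^\top$ in one module. Given $w$, it is Gaussian, and two entries are correlated only if they lie in the same module column. Distinct entries of a module cannot share both a module column and a global column, because $\operatorname{lcm}(k,n)=hn\ge n^2$. Thus $\mathbb E_yMM^\top$ is diagonal, with entries at most $k\|w\|_\infty^2/n\prec\tau$.

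The matrix $\mathbb E_yM^\top M$ has at most $k/n+1$ nonzero entries in each row. Each is at most $(n^2/k+2)\|w\|_\infty^2/n\prec1/k$ in absolute value, so the norm is $\prec1/n\le\tau$.

By (K), $\|M\|^2\prec\tau$. It follows that $\|\Sigma_j\|\prec\tau$ and $\|Z_{\mathcal I}\|^2\prec\tau$. Now (S2) gives $\|\Sigma\|\prec\tau$, and hence $\|Z\|^2\prec\tau$. $\square$

Let $\mathcal F$ be generated by $Z$ and the rows of $B_0$ in $\mathcal I$.

**Lemma B.4 (Isotropy).** *Given $\mathcal F$, the matrix $X$ is centered Gaussian, and*

$$\big\|\mathbb E[XX^\top\mid\mathcal F]-\beta^{-1}I\big\|+\big\|\mathbb E[X^\top X\mid\mathcal F]-\beta^{-1}I\big\|\to0$$

*in probability. Moreover, $\sup_{\|T\|_F=1}\mathbb E[\langle T,X\rangle^2\mid\mathcal F]\prec1/N$.*

*Proof.* Given $\mathcal F$, the vectors $a_l=Z'^\top b_l$ are independent $\mathcal N(0,\Sigma)$, and

$$X_{uv}=\frac1r\sum_l(b_l)_{\iota(u,v)}(a_l)_{\pi(u,v)}.$$

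This proves Gaussianity. For $\|T\|_F=1$, the conditional variance of $\langle T,X\rangle$ is at most $\|(B_0)_{\mathcal I,:}\|^2\|\Sigma\|/r$. By (K) and Lemma B.3, this is $\prec|\mathcal I|\tau/r^2\asymp1/N$.

*Averaging over $l$.* The map $\pi(u,v)$ is injective in $v$, and by the layout condition it is also injective in $u$. For a symmetric $k\times k$ matrix $S$, let $S^{(v)}$ be the principal submatrix on $(\pi(u,v))_u$, and let $S_{(u)}$ be the principal submatrix on $(\pi(u,v))_v$. With $D_{lv}=\operatorname{diag}_u((b_l)_{\iota(u,v)})$,

$$\mathbb E[XX^\top\mid\mathcal F]=\frac nr\cdot\frac1r\sum_l\Big(\frac1n\sum_vD_{lv}\Sigma^{(v)}D_{lv}\Big).$$

The analogous formula for $X^\top X$ uses $\Sigma_{(u)}$. The bracketed matrices have norm $\prec\tau$ and are independent given $Z$. By (S1), their averages lie within $\prec\tau/\sqrt r$ of

$$\frac1n\sum_v[\Sigma^{(v)}]_\circ\qquad\text{and}\qquad\frac1n\sum_u[\Sigma_{(u)}]_\circ,$$

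respectively. Here $[\cdot]_\circ$ keeps only the diagonal blocks on which $\iota(u,v)$ is constant.

In the second sum, this operation affects only module rows that cross a global row boundary, and there are at most $|\mathcal I|$ of those. Omitting it costs at most $2|\mathcal I|\|\Sigma\|/n\prec\tau/\sqrt N$. It remains to control $\Phi(\Sigma)$ and $\Psi(\Sigma)$, where

$$\Phi(S)=\frac1n\sum_v[S^{(v)}]_\circ,\qquad\Psi(S)=\frac1n\sum_uS_{(u)}.$$

*Averaging over modules.* Both maps are linear, preserve positivity, and send the identity to the identity. By Lemma B.3, both send $\mathbb E\Sigma$ to a matrix within $o(\tau)$ of $\tau I$.

The blocks in $\Phi$ have size at most $k/n+1$. Bounding the norm of each block by its trace gives $\|\Phi(\Sigma_j)\|\prec1/n$.

For $\Psi$, pad a unit vector $x\in\mathbb R^n$ with zeros, and let $x_t\in\mathbb R^k$ be its cyclic shift by $t$. The shifts $\pi(u,0)$ are distinct, so

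$$x^\top\Psi(\Sigma_j)x\le\frac1n\sum_{t\in\mathbb Z_k}x_t^\top\Sigma_jx_t=\frac kn\sum_\xi|\langle e_\xi,x_0\rangle|^2\,e_\xi^*\Sigma_je_\xi\le\frac kn\max_\xi e_\xi^*\Sigma_je_\xi.$$

Thus $\|\Psi(\Sigma_j)\|\prec1/n$ as well.

Apply (S2) with $\nu=O(\tau)$ and $\zeta=1/n\sim\tau/\sqrt N$. Both $\Phi(\Sigma)$ and $\Psi(\Sigma)$ lie within $\prec\tau N^{-1/4}$ of their means. Since $N\ge n^\delta$ and $n\tau/r\to1/\beta$, the lemma follows. $\square$

## C THE PHASE TRANSITION

This appendix proves Theorem 4.2. We use the following results of Bandeira et al. (2023, Section 2). Let $H=\sum_jg_jM_j$ be a symmetric $D\times D$ matrix with independent standard Gaussians $g_j$. Put

$$\varsigma^2=\|\mathbb EH^2\|,\qquad v^2=\sup_{\|T\|_F=1}\mathbb E\langle T,H\rangle^2.$$

Let $H_{\rm free}=\sum_jM_j\otimes s_j$, where the $s_j$ are free standard semicirculars with trace $\operatorname{tr}$. Then $\|H_{\rm free}\|\le2\varsigma$, and for $\operatorname{Im}z>0$,

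$$\mathbb E\|H\|\le2\varsigma+C\sqrt{v\varsigma}\,(\log D)^{3/4}, \tag{7}$$

$$\big\|\mathbb E(z-H)^{-1}-(\mathrm{id}\otimes\operatorname{tr})(z-H_{\rm free})^{-1}\big\|\le\frac{Cv^2\varsigma^2}{(\operatorname{Im}z)^5}. \tag{8}$$

**Proof of Theorem 4.2.** All limits are in probability. Let $\sigma=\beta^{-1/2}$, and let $g(z)=(z-\sqrt{z^2-4\sigma^2})/(2\sigma^2)$ be the Cauchy transform of the semicircle law of variance $\sigma^2$. Write

$$\mathcal H(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

*The bulk.* Condition on $\mathcal F$ and take $H=\mathcal H(X)$. By Lemma B.4, $\sum_jM_j^2=\sigma^2I+o(1)$ in operator norm and $v\prec N^{-1/2}$.

The moment $(\mathrm{id}\otimes\operatorname{tr})H_{\rm free}^\ell$ is a sum over noncrossing pairings. Removing adjacent pairs one at a time shows that each pairing contributes $\sigma^\ell I+o(1)$. The Neumann series and (8) therefore give $\|\mathbb E[(z-H)^{-1}\mid\mathcal F]-g(z)I\|\to0$ for fixed $z$ with $\operatorname{Im}z>3\sigma$.

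The norm of $H$, the normalized trace of its resolvent, and the quadratic form of its resolvent at any $\mathcal F$-measurable unit vector are $O(v)$-Lipschitz in $(g_j)$. Their conditional variances vanish by the Gaussian Poincaré inequality. Hence the empirical spectral measure of $H$, and its spectral measure at any such vector, converge to the semicircle law. Together with (7), this gives $\|H\|\to2\sigma$.

By Lemma B.2, the same statements hold for $H'=\mathcal H(Y-G_i)$. Adding a matrix of fixed rank does not change the limiting empirical measure. This proves (a).

*The outliers.* Let $U$ have the $2d$ columns $\phi_a^\pm=(w_a,\pm y_a)/\sqrt2$. They are $\mathcal F$-measurable, and $U^\top U\to I$. With $\Theta=\operatorname{diag}(\pm\theta_a)$, we have $\mathcal H(Y)=H'+U\Theta U^\top$. By polarization,

$$\Gamma(z)=U^\top(z-H')^{-1}U\to g(z)I,$$

uniformly on compact subsets of $\mathbb C\setminus[-2\sigma,2\sigma]$.

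The eigenvalues of $\mathcal H(Y)$ outside the spectrum of $H'$ are, with multiplicity, the zeros of $\det(I-\Theta\Gamma(z))$. This function converges to $\prod_a(1-\theta_a^2g(z)^2)$. On $(2\sigma,\infty)$, the function $g$ decreases from $1/\sigma$ to $0$ and satisfies $z=1/g+\sigma^2g$. The limiting zeros there are

$$\rho_a=\theta_a+\sigma^2/\theta_a\qquad\text{for those }a\text{ with }\theta_a>\sigma.$$

Since $\|Y\|\le\theta_1+2\sigma+o(1)$, Hurwitz's theorem identifies all eigenvalues that stay above the edge. By (a), every other singular value of fixed index tends to $2\sigma$. This proves (b).

*The singular vectors.* The resolvent identity gives $U^\top(z-\mathcal H(Y))^{-1}U=(I-\Gamma\Theta)^{-1}\Gamma$. The spectral measure of $\mathcal H(Y)$ at $\phi_a^\pm$ therefore converges to the measure $\nu_a^\pm$ with Cauchy transform $g/(1\mp\theta_ag)$.

This transform is $O(|z-2\sigma|^{-1/2})$ near $2\sigma$, so neither measure has an atom there. On $(2\sigma,\infty)$, the only pole occurs for $\nu_a^+$ when $\theta_a>\sigma$. It lies at $\rho_a$ and has residue $1-\sigma^2/\theta_a^2$.

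Let $\psi_j=(\hat w_j,\hat y_j)/\sqrt2$, where $\hat w_j,\hat y_j$ are the singular vectors of $Y$. By (b), the top $K$ eigenvalues are at least $2\sigma-o(1)$ and include all outliers. Consequently,

$$\sum_{j\le K}\langle\phi_a^+,\psi_j\rangle^2\to\Big(1-\frac{\sigma^2}{\theta_a^2}\Big)_+,\qquad\sum_{j\le K}\langle\phi_a^-,\psi_j\rangle^2\to0,$$

and the mass in the first sum concentrates at eigenvalue $\rho_a$. We also have

$$\langle w_a,\hat w_j\rangle=\langle\phi_a^++\phi_a^-,\psi_j\rangle,\qquad\langle y_a,\hat y_j\rangle=\langle\phi_a^+-\phi_a^-,\psi_j\rangle.$$

These identities give both overlap limits, and they give $w_a^\top PYy_a\to(\theta_a+\sigma^2/\theta_a)(1-\sigma^2/\theta_a^2)_+$. Multiplying by $\theta_a$ and summing yields the limit of $\langle PY,G_i\rangle$. Finally, $w_a^\top Xy_a\to0$ by Lemma B.4, so $\langle Y,G_i\rangle\to\sum_a\theta_a^2$. $\square$

## D GRADIENT FLOW AND ALIGNED LAYOUTS

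This appendix proves the two remaining propositions. We use that the singular values of a standard Gaussian $\ell\times r$ matrix with $\ell\ge r$ lie within $2\sqrt r$ of $\sqrt\ell$, with probability at least $1-2e^{-r/2}$ (Davidson & Szarek, 2001).

**Proof of Proposition 4.3.** Put $S=B_0^\top B_0$. With probability tending to one, $\|S/\mu-I\|=O(n^{-1/2})$, and we work on this event. Let $\varphi_t(x)=(1-e^{-tx})/x$. For $t\ge1/n$, we have $\varphi_t(\mu)\asymp1/n$.

*Frozen left factor.* If $B$ is held at $B_0$, the flow is $\bar A_t=\varphi_t(S)B_0^\top Z$. Since $\varphi_t(x)/\varphi_t(\mu)$ lies between $1$ and $\mu/x$,

$$B_0\bar A_t/\varphi_t(\mu)=B_0(I+E_t)B_0^\top Z,\qquad\sup_t\|E_t\|=O(n^{-1/2}).$$

The rows of $B_0$ have norm $\prec1$. The Fourier coefficient vectors of $B_0^\top Z$ have mean squared norm $\mathbb E\|Z\|_F^2=N$. By (H) and Lemma B.1,

$$\sup_t\|\mathcal R_i(B_0E_tB_0^\top Z)\|\prec\sqrt{N/n},$$

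which tends to zero at a polynomial rate.

*Both factors.* The flow is $\dot A=B^\top(Z-BA)$ and $\dot B=(Z-BA)A^\top$. It preserves the identity $B^\top B-AA^\top=S$. Let $\Lambda=\sqrt r\,\|Z\|$, so that $\Lambda\prec\sqrt{N/n}$ by Lemma B.3.

The loss does not increase, and $BA$ has rank at most $r$. Hence

$$\|BA\|_F^2\le2\langle BA,Z\rangle\le2\Lambda\|BA\|_F.$$

Since $B^\top B\succeq S$, we obtain $\|A\|_F=O(\Lambda/\sqrt n)$ and $\|Z-BA\|\le3\Lambda$. For $t\le1$, it follows that $\|B-B_0\|_F=O(\Lambda^2/\sqrt n)$. Next,

$$\frac d{dt}(A-\bar A)=-S(A-\bar A)+(B-B_0)^\top Z-AA^\top A.$$

The last two terms have Frobenius norm $O(\Lambda^3/\sqrt n)$, and the eigenvalues of $S$ are of order $n$. Thus $\|A-\bar A\|_F=O(\Lambda^3n^{-3/2})$ and $\|BA-B_0\bar A\|_F=O(\Lambda^3/n)$. After division by $\varphi_t(\mu)$, the error is $O(\Lambda^3)\to0$. $\square$

**Proof of Proposition 4.4.** Here $k=n\sqrt N$, so every global row is a concatenation of whole module rows. Each of these lies in the span of the $y_{ja}$, and this property is preserved under linear combinations of global rows. This proves the first claim and shows that $\operatorname{rank}Y\le Nd$.

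Let $\mathcal I^\circ$ be the set of global rows contained in module $i$. Then $|\mathcal I^\circ|\sim n/\sqrt N\gg r$. With probability tending to one,

$$\|Y\|_F^2\ge\sigma_{\min}\big((B_0)_{\mathcal I^\circ,:}\big)^2\,\|B_0^\top Z\|_F^2\ge(1-o(1))\frac{n}{r\sqrt N}\,\|B_0^\top Z\|_F^2.$$

Given $Z$, the variable $\|B_0^\top Z\|_F^2$ has mean $\|Z\|_F^2$ and variance at most $2\|Z\|_F^4/r$. The law of large numbers gives $\|Z\|_F^2/N\to1$. Therefore $\|Y\|_F^2\ge(1-o(1))\,n/\beta$, and the inequality $\|Y\|^2\ge\|Y\|_F^2/(Nd)$ completes the proof. $\square$
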